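# Sharp Counting Conditions for Attractive Fixed Points of Fuzzy c-Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

Höppner and Klawonn showed that a fixed point of the fuzzy c-means (FCM) algorithm is not a saddle point if unambiguously assigned data outnumber ambiguous data by a factor that grows like $\sqrt c$. In this paper we examine how far that factor can be lowered. Suppose that $N_i\ge1$ data vectors have membership sufficiently close to 1 in cluster $i$, and that the remaining $A$ vectors are arbitrary. For every $c\ge2$, every fuzzifier $m>1$ and every dimension, the fixed point is a strict local minimum and attracts the iteration if $A\sum_i 1/N_i<(m-1)2^m$. We construct saddle points on the real line which show that this constant cannot be increased for any $c$ or $m$. For the standard fuzzifier $m=2$ and any number of clusters, $\min_i N_i>A/2$ suffices, and the ratio $1/2$ is optimal. For two clusters the optimal ratio is $2^{1-m}/(m-1)$.

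**Keywords:** fuzzy c-means, attractive fixed point, saddle point, optimality test, lower bound

## 1 Introduction

Fuzzy c-means [1, 4] describes data $x_1,\dots,x_n\in\mathbb R^{\mathrm{DIM}}$ (repetitions are allowed) by prototypes $\mathbf p=(p_1,\dots,p_c)$ and memberships $u_{i,j}\ge0$ with $\sum_i u_{i,j}=1$. For a fuzzifier $m>1$ it minimizes

$$\sum_{j=1}^n\sum_{i=1}^c u_{i,j}^m\|x_j-p_i\|^2 \tag{1}$$

over memberships and prototypes in turn. The iteration can end in a saddle point [2]. Several second-order tests have been proposed to detect this [7, 8, 9, 10, 12], and the stability of the fixed point with all prototypes at the mean has been analysed in [11]. These tests evaluate a matrix built from the coordinates of the data.

Höppner and Klawonn [6] found that the memberships alone can exclude a saddle point. Their Corollary 1 is a test of this kind for $1<m<3$. Their Observation 1 turns it into a count: the fixed point is attractive if the ratio of unambiguous to ambiguous data exceeds

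$$\max_{0\le u\le1}\left(\frac{2m\sqrt c}{m-1}\,(u^{m-1}-u^{m+1})-u^m\right). \tag{2}$$

For $m=2$ and $c=2,3,10$ this is about $1.88$, $2.36$ and $4.55$ (the value quoted in [6] for $c=3$ is $2.64$). The authors regard the estimate as coarse. We know of no later improvement of it, and of no lower bound.

We show that for $m=2$ the correct value is $1/2$, whatever the number of clusters. We also give a counting condition with an optimal constant for all $c$ and $m$. Bounding the harm done by each ambiguous vector separately cannot give these constants. At a fixed point the forces that the data exert on each prototype cancel, so the data cannot all occupy the most harmful position. Our proofs use this balance.

Section 2 fixes the notation and makes the counting precise. Section 3 contains the sufficient conditions, section 4 the matching saddle points, and section 5 the conclusions. All proofs are in the appendices.

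## 2 Fixed Point Iteration

Throughout, $c\ge2$ and

$$\alpha=\frac2{m-1},\qquad \Theta=(m-1)2^m .$$

We consider pairwise distinct prototypes. The optimal memberships of $x_j$ are proportional to $\|x_j-p_i\|^{-\alpha}$, with $u_{i,j}=1$ if $x_j=p_i$. We use the plain distances, without the small offset $\varepsilon$ of [6]. Eliminating the memberships from (1) as in [5] gives the objective function and the iteration

$$J(\mathbf p)=\sum_j\Big(\sum_i\|x_j-p_i\|^{-\alpha}\Big)^{1-m},\qquad \Phi(\mathbf p)_i=\frac{\sum_j u_{i,j}^m x_j}{\sum_j u_{i,j}^m}.$$

Let $H=\frac12\nabla^2J(\mathbf p)$ and $H[\xi]=\xi^\top H\xi$ for $\xi=(\xi_1,\dots,\xi_c)$. When a single datum $x$ is considered, we drop the index $j$ and write

$$a_i=2u_i,\qquad \rho_i=a_i^{(m-1)/2},\qquad e_i=\frac{x-p_i}{\|x-p_i\|},\qquad t_i=e_i^\top\xi_i .$$

The following lemma is essentially known (compare [6, 7, 12]). We state it in the form that we need.

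**Lemma 1** *Near pairwise distinct prototypes $J$ is twice continuously differentiable, and $\Theta H[\xi]$ is the sum over all data of*

$$h=(m-1)\sum_i a_i^m\|\xi_i\|^2-m\sum_{i<k}a_ia_k(\rho_it_i-\rho_kt_k)^2, \tag{3}$$

*where the second sum is zero if $x$ is a prototype. If $\mathbf p$ is a fixed point and $H$ is positive definite, then $\mathbf p$ is a strict local minimum of $J$, and the iteration converges to it linearly from all nearby starting points. If in addition $m\le3$, then $\Phi$ is a contraction near $\mathbf p$ in a weighted Euclidean norm.*

The contraction property is the definition of "attractive" in [6]. For $m>3$ we use the word in the sense of local linear convergence.

In [6] a datum is called unambiguous if $u\approx1$. We make this precise as follows, counting unambiguous data per cluster and ambiguous data in total. Let $N_1,\dots,N_c\ge1$, $A\ge0$ and $0\le\delta<\frac12$. A fixed point has *type* $(N_1,\dots,N_c;A)$ with *tolerance* $\delta$ if the data can be split into $c+1$ groups of these sizes such that $u_{i,j}\ge1-\delta$ throughout the $i$th group, for $i\le c$. Nothing is assumed about the last $A$ vectors, which we call ambiguous. The prototypes of such a fixed point are necessarily distinct.

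A type is *safe* if there is a $\delta>0$ such that $H$ is positive definite at every fixed point of this type and tolerance, for all data sets in all dimensions. The *optimal ratio* is

$$r(c,m)=\inf\{r\ge0:\ \text{every type with }\min_iN_i>rA\text{ is safe}\}.$$

In these terms, the argument of [6] shows that $r(c,m)$ is at most (2) for $1<m<3$.

## 3 Attractive Fixed Points

For one datum and one pair $i\ne k$ let $g=\sqrt{a_ia_k}\le1$ and

$$K^+=(m-1)\rho_i\rho_k\frac{a_i\rho_i-a_k\rho_k}{\rho_i-\rho_k},\qquad K^-=(m-1)\rho_i\rho_k\frac{a_i\rho_i+a_k\rho_k}{\rho_i+\rho_k},$$

both extended by continuity. Given multipliers $\lambda_{ik}=\lambda_{ki}\in[0,1]$, we define the $c\times c$ *loss matrix* $G$ of the datum by

$$G_{ii}=(m+1)a_i^m-ma_i^{m+1},\qquad G_{ik}=\max\{mg^{m+1}-\lambda_{ik}K^-,\ \lambda_{ik}K^+-mg^{m+1}\}. \tag{4}$$

It involves memberships and multipliers only.

**Theorem 1** *Let $\mathbf p$ be a fixed point with distinct prototypes, let $\xi$ be any direction, and put $z_i=\|\xi_i\|$. If the loss matrices $G_j$ of all data are formed with the same multipliers, then*

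$$\Theta H[\xi]\ge-\sum_{j=1}^n z^\top G_jz. \tag{5}$$

The multipliers may depend on $\xi$. They control how strongly the balance of forces is used. Setting all of them to zero already gives an explicit test.

**Corollary 1** *At a fixed point with distinct prototypes, $H$ is positive definite if for every $i$*

$$\frac{2m}{m-1}\cdot\frac{\sum_j\left[u_{i,j}^m(1-u_{i,j})+\big(u_{i,j}(1-u_{i,j})\big)^{(m+1)/2}\right]}{\sum_j u_{i,j}^m}<1. \tag{6}$$

*Moreover, every type with $\min_iN_i>(m+1)A/\Theta$ is safe.*

For $m<3$ the square bracket is at most $u_{i,j}^{m-1}-u_{i,j}^{m+1}$, which is the summand in Corollary 1 of [6]. That test also requires the Euclidean norm of the $c$ quotients to be below 1, where (6) needs only their maximum. Hence (6) accepts every fixed point that it accepts.

For $m=2$, Corollary 1 gives the ratio $3/4$. To go further we need non-zero multipliers.

**Theorem 2** *For all $c\ge2$ and $m>1$, a type is safe if*

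$$A\sum_{i=1}^c\frac1{N_i}<(m-1)2^m. \tag{7}$$

**Theorem 3** *For $m=2$ and all $c\ge2$, a type is safe if $\min_iN_i>A/2$.*

In both theorems the tolerance can be chosen to depend only on $c$, $m$ and the proportions $N_i/n$. It does not depend on the dimension, or on $n$ itself. Theorem 2 uses $\lambda_{ik}=1$ throughout. Theorem 3 uses a multiplier only for those pairs of prototypes that carry a large part of the displacement $\xi$.

## 4 Saddle Points

**Theorem 4** *Let $c\ge2$ and $m>1$, and let $\nu_1,\dots,\nu_c$ be positive rationals with*

$$\frac1{\nu_1}+\frac1{\nu_2}>(m-1)2^m .$$

*There is an $A\ge1$ such that all $N_i=\nu_iA$ are integers and the following holds. For every $\delta\in(0,\frac12)$, some data set on the real line has a fixed point of type $(N_1,\dots,N_c;A)$ with tolerance $\delta$ at which $H$ is indefinite. For $c=2$ this also holds with $\delta=0$.*

The construction uses two kinds of ambiguous data. Vectors halfway between two prototypes destabilize them, but also pull them together. Remote vectors on the same line push them apart. We mix the two kinds so that the forces cancel.

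Taking $\nu_3,\dots,\nu_c$ large shows that the right-hand side of (7) cannot be increased for any $c$ and $m$. For $c=2$, condition (7) gives the exact boundary of the safe proportions, including clusters of unequal size. Taking all $\nu_i$ equal, and combining with section 3, we obtain

**Corollary 2** *For all $c\ge2$ and $m>1$,*

$$r(c,2)=\frac12,\qquad r(2,m)=\frac{2^{1-m}}{m-1},\qquad \frac{2}{(m-1)2^m}\le r(c,m)\le\frac{\min\{c,m+1\}}{(m-1)2^m}.$$

For a concrete case with $c=m=2$, take the data

| position | $-3$ | $-1$ | $0$ | $1$ | $3$ |
|---|---|---|---|---|---|
| multiplicity | 25 | 70 | 112 | 70 | 25 |

and $\mathbf p=(-1,1)$. The data at $\pm3$ have memberships $0.8$ and $0.2$. Since $25(0.64\cdot2-0.04\cdot4)=112\cdot0.25$, we have a fixed point of type $(70,70;162)$. From (3) we get $H[(1,1)]=-0.4$ and $H[(1,-1)]>0$, so it is a saddle point. With 82 vectors on each prototype, no placement of 162 further vectors in any dimension yields a saddle point.

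Below the threshold, even the full membership matrix may fail to tell a minimum from a saddle point.

**Observation 1** *For $c=2$, the saddle point of Theorem 4 can be chosen so that its membership matrix also belongs to a fixed point with positive definite $H$, for another data set in a higher dimension.*

## 5 Conclusion

We have examined how many unambiguous data are needed to exclude a saddle point of FCM.

- For $m=2$ the optimal ratio is $1/2$ for every number of clusters. For two clusters it is $2^{1-m}/(m-1)$.
- For all $c$ and $m$, condition (7) is sufficient and its constant is optimal, even for data on a line.
- Neither the growth with $\sqrt c$ nor the restriction $m<3$ in [6] is needed to exclude saddle points.

We have not determined $r(c,m)$ when $c\ge3$ and $m\ne2$. In that case Corollary 2 leaves a factor of $\min\{c,m+1\}/2$, which is below 2 in the range $1<m<3$ covered by the count in [6].

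## A Proofs

*Proof of Lemma 1:* Let $r_i=\|x-p_i\|>0$ for all $i$. The summand of $J$ belonging to $x$ has gradient $-2u_i^m(x-p_i)$ with respect to $p_i$, and

$$\frac{\partial u_i}{\partial\xi}=\alpha u_i\Big(\frac{t_i}{r_i}-\sum_ku_k\frac{t_k}{r_k}\Big).$$

Since $r_iu_i^{(m-1)/2}$ does not depend on $i$, half the second derivative of the summand is

$$\sum_iu_i^m\|\xi_i\|^2-m\alpha\sum_iu_i^mt_i^2+m\alpha\Big(\sum_iu_i^{(m+1)/2}t_i\Big)^2 .$$

Multiplying by $\Theta$ and using $\sum_i a_i=2$ gives (3). As a prototype approaches $x$, all products $a_ia_k$ with $i\neq k$ tend to zero. So the gradient and (3) extend continuously, and $J$ is of class $C^2$.

Let $W$ be block diagonal with blocks $(\sum_ju_{i,j}^m)I$. Near a fixed point $\mathbf p$ we have

$$\Phi(\mathbf q)=\left[\mathbf q-\tfrac12W(\mathbf p)^{-1}\nabla J(\mathbf q)\right]-\tfrac12\left(W(\mathbf q)^{-1}-W(\mathbf p)^{-1}\right)\nabla J(\mathbf q).$$

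The bracket is $C^1$ with derivative $I-W^{-1}H$ at $\mathbf p$. This map is self-adjoint for the inner product given by $W(\mathbf p)$. Its eigenvalues lie in $[0,1)$, because $H$ is positive definite and $H\preceq W$ by (3). The remaining term is $o(\|\mathbf q-\mathbf p\|)$, which gives linear convergence.

If $m\le3$, then $\alpha\ge1$ and $W$ is locally Lipschitz. The remaining term is then a product of two Lipschitz functions vanishing at $\mathbf p$, so its Lipschitz constant is arbitrarily small near $\mathbf p$. ■

We need some properties of $K^\pm$. The fraction in $K^-$ is a weighted mean of $a_i$ and $a_k$. The fraction in $K^+$ is at least $\max\{a_i,a_k\}$, and by the mean value theorem it equals $\frac{m+1}{m-1}$ times a number between $a_i$ and $a_k$. Hence $K^\pm$ are continuous, vanish for $g=0$, and satisfy $0<K^-\le K^+$ for $g>0$. With $a_i=ge^{2y}$ and $a_k=ge^{-2y}$ we also have

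$$K^+=(m-1)g^m\frac{\sinh(m+1)y}{\sinh(m-1)y}\ge(m+1)g^m,\qquad K^-=(m-1)g^m\frac{\cosh(m+1)y}{\cosh(m-1)y}\ge(m-1)g^m. \tag{8}$$

*Proof of Theorem 1:* After adding a zero coordinate we may assume $\mathrm{DIM}\ge2$. For each datum and each pair $i<k$ put

$$d=p_i-p_k,\qquad f=a_i^m(x-p_i)-a_k^m(x-p_k),\qquad C_{ik}=(m-1)\frac{df^\top+fd^\top-(d^\top f)I}{\|d\|^2}.$$

At a fixed point the vectors $f$ sum to zero over the data, and so do the matrices $C_{ik}$. It therefore suffices to prove for each datum that

$$h-2\sum_{i<k}\lambda_{ik}\,\xi_i^\top C_{ik}\xi_k\ge-z^\top Gz. \tag{9}$$

If $x=p_l$, then every $f$ vanishes and both sides equal $\Theta z_l^2$. So let $x$ differ from all prototypes, and let $v_i=\sqrt{z_i^2-t_i^2}$ be the length of the part of $\xi_i$ orthogonal to $e_i$. Expanding (3) gives

$$\begin{aligned}h&=-\sum_iG_{ii}z_i^2+m\sum_{i<k}\left(2g^{m+1}t_it_k+a_i^ma_kv_i^2+a_k^ma_iv_k^2\right)\\&\ge-\sum_iG_{ii}z_i^2+2\sum_{i<k}mg^{m+1}(t_it_k+v_iv_k).\end{aligned}$$

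If $O$ is symmetric, has $\|O\|\le1$ and exchanges $e_i$ and $e_k$, then $t_it_k+v_iv_k\ge\xi_i^\top O\xi_k$. Thus (9) follows once we find for each pair such an $O$ with

$$\|mg^{m+1}O-\lambda_{ik}C_{ik}\|\le G_{ik}. \tag{10}$$

Choose a plane containing $e_i$ and $e_k$, and identify it with $\mathbb C$. For some $\ell>0$ we have $x-p_i=\ell e_i/\rho_i$ and $x-p_k=\ell e_k/\rho_k$. Therefore

$$d=\ell(e_k/\rho_k-e_i/\rho_i),\qquad f=\ell(a_i\rho_ie_i-a_k\rho_ke_k).$$

On this plane $C_{ik}$ acts by $\zeta\mapsto(m-1)(f/\bar d)\bar\zeta=Ze_ie_k\bar\zeta$, where

$$Z=(m-1)\rho_i\rho_k\frac{a_i\rho_i-a_k\rho_k\omega}{\rho_i-\rho_k\omega},\qquad\omega=e_k/e_i .$$

If $a_i\ne a_k$, this is a Möbius function of $\omega$ with real coefficients. It maps the unit circle to the circle with diameter $[K^-,K^+]$. If $a_i=a_k$, then $\omega\neq1$ because $p_i\ne p_k$, and $Z=K^-$. Among the points of this circle, one of $K^\pm$ is farthest from any given real number. Hence $|Z|\le K^+$ and $|mg^{m+1}-\lambda_{ik}Z|\le G_{ik}$. The reflection $O\zeta=e_ie_k\bar\zeta$ therefore satisfies (10) on the plane.

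On the orthogonal complement, $C_{ik}$ is a scalar $\gamma$ with $|\gamma|\le(m-1)\|f\|/\|d\|=|Z|\le K^+$. There we let $O$ be the scalar $\gamma/K^+$. Then (10) follows from $|mg^{m+1}-\lambda_{ik}K^+|\le G_{ik}$. ■

Theorem 1 leads to counting conditions as follows. For a datum with $u_i=1$ we have $z^\top Gz=-\Theta z_i^2$, and $G$ is uniformly continuous in the memberships and multipliers. Suppose that for each $z\ge0$ there are multipliers with $z^\top Gz\le Q(z)$ for all membership vectors. Then at a fixed point of type $(N_1,\dots,N_c;A)$ with tolerance $\delta$,

$$\Theta H[\xi]\ge\Theta\sum_iN_iz_i^2-A\,Q(z)-\eta(\delta)\,n\|z\|^2, \tag{11}$$

where $\eta$ depends only on $c$ and $m$, and $\eta(\delta)\to0$ as $\delta\to0$.

*Proof of Corollary 1:* Take $\lambda_{ik}=0$. From $2z_iz_k\le z_i^2+z_k^2$ and $\sum_{k\ne i}a_k^{(m+1)/2}\le(2-a_i)^{(m+1)/2}$ we get

$$z^\top Gz\le\sum_i\left[G_{ii}+m\big(a_i(2-a_i)\big)^{(m+1)/2}\right]z_i^2 .$$

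Condition (6) says that this bracket has a negative sum over the data, so (5) gives the first claim. Since $G_{ii}\le1$, the bracket is at most $m+1$. The second claim follows from (11) with $Q(z)=(m+1)\|z\|^2$. ■

*Proof of Theorem 2:* Take $\lambda_{ik}=1$. We show that

$$z^\top Gz\le\Big(\sum_iz_i\Big)^2. \tag{12}$$

The theorem then follows from (11), because $(\sum z_i)^2\le(\sum1/N_i)\sum N_iz_i^2$.

Indices with $a_i=0$ contribute nothing to the left-hand side of (12) and may be dropped. By (8) we have $K^++K^-\ge2mg^{m+1}$, so the maximum in (4) is attained by its second term. For all $i,k$, including $i=k$, this gives

$$G_{ik}=\rho_i\rho_k\big(L(\rho_i,\rho_k)-ma_ia_k\big),\qquad L(\rho,\sigma)=(m-1)\frac{\rho^{1+\alpha}-\sigma^{1+\alpha}}{\rho-\sigma}.$$

Note that $L(\rho,\sigma)$ is $m+1$ times the mean of $y^\alpha$ over the interval between $\rho$ and $\sigma$.

For $m\le3$ put $\tilde L(\rho,\sigma)=\frac{m+1}2(\rho^\alpha+\sigma^\alpha)$. Then $L\le\tilde L$ by convexity. For $m>3$ put $\tilde L=L$. In both cases $\tilde L$ is conditionally negative definite, that is, its quadratic form is non-positive for weights with sum zero. In the first case this is obvious. In the second it is a result of Bhatia and Sano [3], which can be seen directly. For $0<\alpha<1$, the function $\rho^{1+\alpha}$ is a positive multiple of $\int_0^\infty\frac{\rho^2}{\rho+y}\,y^{\alpha-1}dy$, and the divided difference of $\frac{\rho^2}{\rho+y}$ is $1-\frac{y^2}{(\rho+y)(\sigma+y)}$.

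Give the point $\rho_i$ the weight $w_i=z_i\rho_i\ge0$, and the point 1 the weight $-w$, where $w=\sum w_i$. This yields

$$\sum_{i,k}w_iw_k\tilde L(\rho_i,\rho_k)\le2w\sum_iw_i\tilde L(\rho_i,1)-(m+1)w^2 .$$

Adding $-m(\sum w_ia_i)^2\le-2mw\sum w_ia_i+mw^2$ we obtain

$$z^\top Gz\le2w\sum_iz_i\mu_i-w^2,\qquad\mu_i=\rho_i\big(\tilde L(\rho_i,1)-ma_i\big).$$

So (12) holds if all $\mu_i\le1$. For $m\le3$ we have $\mu_i=\frac12a_i^{(m-1)/2}\big(m+1-(m-1)a_i\big)$, whose maximum is 1, at $a_i=1$. For $m>3$ put $y=1/\rho_i$. Concavity of the $\alpha$th power gives $L(1,y)\le(m+1)\big(1+\frac\alpha2(y-1)\big)$, and by Bernoulli's inequality

$$\mu_i=y^{-1-\alpha}\big(L(1,y)-m\big)\le y^{-1-\alpha}\big(1+(1+\alpha)(y-1)\big)\le1 .$$

■

Theorem 3 is proved in appendix B.

*Proof of Theorem 4:* First let $c=2$ and $\mathbf p=(-1,1)$. Place $N_i$ vectors at $p_i$, $A_0$ vectors at $0$, and $A_1$ vectors at each of $\pm R$, where $R>1$. The doubled memberships of the vectors at $\pm R$ are

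$$a_\pm=\frac{2(R\pm1)^\alpha}{(R+1)^\alpha+(R-1)^\alpha}=1\pm\frac\alpha R+O(R^{-2}).$$

Both fixed point equations reduce to

$$A_0/A_1=\beta(R):=a_+^m(R-1)-a_-^m(R+1).$$

The function $\beta$ is analytic on $(1,\infty)$. It tends to $0$ as $R\to1$ and to $2(m+1)/(m-1)$ as $R\to\infty$. So it is not constant on any half-line, and it takes positive rational values at arbitrarily large $R$. For such an $R$, choose $A=A_0+2A_1$ so that $A_0$, $A_1$ and all $N_i=\nu_iA$ are integers. As $R\to\infty$,

$$\frac{A_0}A\to\frac{m+1}{2m},\qquad\frac{2A_1}A\to\frac{m-1}{2m}. \tag{13}$$

By (3), a vector at $0$ has $h=-\|\xi\|^2-2m\xi_1\xi_2$, and a vector at $\pm R$ has $h\to-\|\xi\|^2+2m\xi_1\xi_2$. Hence

$$\frac\Theta AH[\xi]\to\Theta(\nu_1\xi_1^2+\nu_2\xi_2^2)-(\xi_1+\xi_2)^2 .$$

This form is positive at $(1,-1)$ and, by hypothesis, negative at $(1/\nu_1,1/\nu_2)$. We fix $R$ so large that $H$ is indefinite. Being a $2\times2$ matrix, it is then non-singular.

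For $c>2$, let $J_2$ be the objective function of this example. Add $N_k$ vectors at $kM$ for $k=3,\dots,c$, and write $p_k=kM+q_k$. Let $(p_1,p_2,q_3,\dots,q_c)$ range over a small fixed neighbourhood of $(-1,1,0,\dots,0)$, and let $M\to\infty$.

The membership of a datum to a prototype at distance of order $M$ is $O(M^{-\alpha})$. The corresponding term of the gradient is $O(M^{1-m\alpha})$, which tends to zero because $m\alpha>2$. Together with (3), this shows that the gradient and Hessian of $J$ converge uniformly to those of $J_2(p_1,p_2)+\sum_kN_kq_k^2$.

The limit has a non-degenerate saddle point at $(-1,1,0,\dots,0)$. By the inverse function theorem, for large $M$ the function $J$ has critical points that converge to it and have indefinite Hessians. They are fixed points of $\Phi$. The membership of the $i$th group to cluster $i$ tends to 1, so any tolerance $\delta>0$ is eventually met. ■

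*Proof of Observation 1:* In the construction for $c=2$, add $D$ new coordinate axes. Move the $A_0$ vectors from the origin, in equal numbers, to the $2D$ points at distance $M$ on these axes. All multiplicities may be multiplied by $2D$ beforehand. The memberships and the sum of the moved vectors are unchanged, so $\mathbf p$ remains a fixed point.

Let $\xi_i'$ be the part of $\xi_i$ in the new coordinates. As $M\to\infty$, the mean of $h$ over the moved vectors tends to

$$(m-1)\|\xi\|^2-\frac mD\|\xi_1'-\xi_2'\|^2\ge\Big(m-1-\frac{2m}D\Big)\|\xi\|^2 .$$

The vectors at $\pm R$ have $h\ge-(m+1+o(1))\|\xi\|^2$ as $R\to\infty$, uniformly in $D$. With the weights (13), the terms $m-1$ and $-(m+1)$ cancel. For large $R$, $D$ and $M$, the ambiguous vectors therefore contribute at least $-\frac12\Theta A\min\{\nu_1,\nu_2\}\|\xi\|^2$ to $\Theta H[\xi]$. The unambiguous vectors contribute at least $\Theta A\min\{\nu_1,\nu_2\}\|\xi\|^2$, so $H$ is positive definite. ■

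## B Proofs concerning the fuzzifier m = 2

For $0\le g\le\frac{1+y}2\le1$ define

$$B=\tfrac12g^2(1+y),\qquad V=g+g^2-g^3-\tfrac13+(g+2g^2)y-y^2-\tfrac23y^3,$$

$$E=\begin{cases}(1-y)(1+y-g^2)&\text{if }y\ge0,\\ 1-g^2&\text{if }y\le0.\end{cases}$$

Then $B\ge g^3$ and $0\le E\le1$.

**Lemma 2** *On this domain we have (i) $V\le2g^3+2B$, and (ii) $(1-\theta^2/4)V+\theta E\le1+g^3$ for all $\theta\in[0,1]$.*

*Proof of Lemma 2:* (i) We have

$$V-2g^3-2B=g-3g^3-\tfrac13+(g+g^2)y-y^2-\tfrac23y^3 .$$

The terms containing $y$ sum to at most $\frac14(g+g^2)^2\le\frac14g^2+\frac34g^3$; for $y\le0$ their sum is non-positive. So the whole expression is at most

$$(g-2g^3)+\tfrac14(g^2-g^3)-\tfrac13\le\tfrac{2}{3\sqrt6}+\tfrac1{27}-\tfrac13<0 .$$

(ii) *Case 1: $g\le0.7$.* We claim that

$$\tfrac34V+E\le1+g^3\qquad\text{and}\qquad\tfrac54V\le1+g^3. \tag{14}$$

This suffices. If $V\le2E$, the left-hand side of (ii) is largest at $\theta=1$. Otherwise it is at most $V+E^2/V\le\frac54V$.

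Replacing a negative $y$ by $0$ does not decrease $V$ and leaves $E$ unchanged. It is therefore enough to prove (14) for all $g\in[0,0.7]$ and $y\in[0,1]$. Dropping $2y^3$ and minimizing over $y$ gives

$$\begin{aligned}4(1+g^3)-3V-4E&=1-3g+g^2+7g^3-(3g+10g^2)y+7y^2+2y^3\\&\ge\tfrac1{28}\left(28-84g+19g^2+136g^3-100g^4\right).\end{aligned}$$

With $g=0.6+v$, the last polynomial equals $0.856-0.72v+v^2(47.8-104v-100v^2)$. For $v\in[-0.6,0.1]$, both $0.856-0.72v$ and the bracket are positive. This proves the first inequality in (14).

For the second, $y^3\ge y^2-y/4$ gives

$$(g+2g^2)y-y^2-\tfrac23y^3\le\tfrac3{20}\left(g+2g^2+\tfrac16\right)^2<0.52 .$$

The maximum of $g+g^2-\frac95g^3$ over $g\geq0$ is below $0.58$. Hence $V-\frac45g^3<0.58+0.52-\frac13<\frac45$.

*Case 2: $g>0.7$.* Put $q=(1+y)/2\ge g$ and $F=1+g^3-V$. Here $y>0.4$. We show that $F\ge E^2$.

For fixed $y$, the derivative $\partial F/\partial g=6g^2-(8q-2)g-2q$ is convex in $g$. It equals $-2q$ at $g=0$ and $-2q^2$ at $g=q$, so it is at most $-2q^2$ in between. At $g=q$ we have $F=\frac53(1-q)^2(1+2q)\ge(1-y)^2$. Therefore

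$$F\ge(1-y)^2+2q^2(q-g)\ge(1-y)^2+0.7\,(q^2-g^2).$$

Put $v=y-g^2$. Then $v\le q^2-g^2$ and $E=(1-y)(1+v)$. If $v\le0$, then $E^2\le(1-y)^2\le F$. If $v>0$, then $y>0.49$ and $v<0.51$, so $(1-y)^2(2+v)<0.7$. Again $E^2\le(1-y)^2+0.7v\le F$.

Finally, $1+g^3>\frac43$ gives

$$1+g^3-\Big(1-\frac{\theta^2}4\Big)V=\Big(1-\frac{\theta^2}4\Big)F+\frac{\theta^2}4(1+g^3)\ge\frac34E^2+\frac{\theta^2}3\ge\theta E .$$

■

*Proof of Theorem 3:* Here $\Theta=4$. By (11) it suffices to find, for each $z\ge0$, multipliers with $z^\top Gz\le2\|z\|^2$ for all memberships. We normalize $\|z\|^2=2$ and order the indices so that $z_1\ge z_2\ge\dots\ge z_c$. For each pair put

$$s_{ik}=z_iz_k\le1,\qquad\tau_{ik}=\max\{2s_{ik}-1,0\},\qquad\lambda_{ik}=\tau_{ik}/s_{ik},$$

with $\lambda_{ik}=0$ if $s_{ik}=0$. With $\varphi_i=1-G_{ii}=(1-a_i)^2(1+2a_i)\ge0$, the claim becomes

$$\sum_{i<k}s_{ik}G_{ik}\le1+\tfrac12\sum_iz_i^2\varphi_i. \tag{15}$$

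*Step 1: a bound for each pair.* We omit the pair indices and set $y=a_i+a_k-1$. Then

$$K^\pm=g(1+y\pm g),\qquad \varphi_i+\varphi_k=1+3y^2+2y^3-6g^2y,$$

so that $V=K^+-g^3-\frac13(\varphi_i+\varphi_k)$. By (4),

$$sG_{ik}=\max\{2g^3s-\tau K^-,\ \tau K^+-2g^3s\}.$$

Since $K^-\ge g^3$, the first term is at most $g^3\min\{2s,1\}$. The second term is non-positive if $\tau=0$, and equals $\tau(K^+-g^3)-g^3$ otherwise. Hence

$$sG_{ik}\le T+\tfrac\tau3(\varphi_i+\varphi_k),\qquad T=\max\big\{B\min\{2s,1\},\ \tau V-g^3\big\}.$$

Suppose that $\tau_{ik}>0$ for exactly $l\ge1$ indices $k\ne i$. By the Cauchy–Schwarz inequality and the inequality of arithmetic and geometric means,

$$\sum_{k\ne i}\tau_{ik}\le2z_i\sqrt{l(2-z_i^2)}-l\le2z_i^2+\tfrac l2(2-z_i^2)-l\le\tfrac32z_i^2 .$$

So the terms $\frac\tau3(\varphi_i+\varphi_k)$ sum to at most $\frac12\sum z_i^2\varphi_i$. It remains to show that $\sum_{i<k}T_{ik}\le1$.

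*Step 2: the sum of the $B_{ik}$.* From $\sum a_i=2$ we get

$$\sum_{i<k}B_{ik}=\tfrac12\sum_ia_i^2(2-a_i)=1-\tfrac12\sum_ia_i(1-a_i)^2. \tag{16}$$

Let $\Sigma$ be the sum of the $B_{ik}$ over all pairs other than $(1,2)$, and let $g$ and $y$ now belong to the pair $(1,2)$. Direct expansion gives

$$B_{12}+\tfrac12\sum_{i\le2}a_i(1-a_i)^2=\tfrac12(1+y)y^2+g^2(1-y).$$

If $y\ge0$, then $a_k\le1-y$ for $k\ge3$, and so $\sum_{k\ge3}a_k(1-a_k)^2\ge(1-y)y^2$. For either sign of $y$, equation (16) now yields

$$B_{12}+\Sigma\le1\qquad\text{and}\qquad\Sigma\le E_{12}.$$

*Step 3: the pairs other than $(1,2)$.* Put $\theta=\min\{1,2\sqrt{1-s_{12}^2}\}$. Any such pair has $s\le z_1z_3\le s_{12}$, and

$$s_{12}^2+z_1^2z_3^2\le z_1^2(2-z_1^2)\le1 .$$

Thus $\min\{2s,1\}\le\theta$ and $\tau\le\sqrt2-1<\frac12$. If $\tau>0$, then $\theta=1$, and Lemma 2(i) gives $\tau V-g^3\le B$. So $T\le\theta B$ in every case, and these pairs contribute at most $\theta\Sigma$.

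*Step 4: the pair $(1,2)$.* If $T_{12}$ equals the first term of its maximum, then $T_{12}+\theta\Sigma\le B_{12}+\Sigma\le1$. Otherwise

$$T_{12}+\theta\Sigma\le\tau V-g^3+\theta E,$$

with all quantities taken for the pair $(1,2)$. If $V\le0$, this is at most $E\le1$. If $V>0$, we use $\tau\le s_{12}^2\le1-\theta^2/4$ and Lemma 2(ii) to reach the same bound. This proves (15). ■
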